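\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mathrsfs}
\newcommand\dif{\mathrm{d}}
\newcommand\e{\mathrm{e}}
\newcommand\E{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Bounding the Crowding-Out of Cash Transfers by Investment Herding: A Stochastic Control Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A household that imitates another household's investments may consume less, which is known as the crowding-out effect of investment herding. Earlier work measures the loss in the level of consumption. In this work, we ask how much of the immediate consumption response to a cash transfer is lost. We use the leader-follower model of Wang and Zhao, with exponential utilities and unconstrained consumption, and let both households react to market returns. Let $\alpha_1,\beta_1$ be the follower's absolute risk aversions for terminal fund and consumption, and let $\alpha_2,\beta_2$ be the leader's. If the interest rate is at most $\alpha_2/\beta_2$, we prove that the supremum of the lost fraction is exactly
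\[
\min\big\{1,\ \max\{(1-\alpha_2/\alpha_1)^2,\ (1-\beta_2/\beta_1)^2\}\big\},
\]
whatever the positive strength of herding. A fixed share of the response is thus guaranteed if and only if the leader is less than twice as risk averse in both respects. If the leader is more than twice as risk averse in both, then at a suitable initial fund a transfer proportional to the squared Sharpe ratio raises neither consumption at any date nor the terminal fund, to leading order as that ratio grows. We also find the limiting consumption function for large Sharpe ratios, for arbitrary risk aversions.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Cash transfers are a standard way to stimulate consumption. Their immediate effect is given by the \textit{marginal propensity to consume}, the derivative of a household's consumption with respect to its fund. Households also invest, and they often display \textit{investment herding}, the imitation of other investors \cite{scharfstein}. Wang and Zhao \cite{wz25} showed that a household penalized for deviating from a leader's investment consumes less than it otherwise would. They call this the \textit{crowding-out effect} and motivate it by the need to stimulate consumption. This raises a further question: how much of the stimulus itself can herding crowd out?

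Existing studies suggest that some of it is lost. The work in \cite{wz24} finds, in a model without consumption, that a richer follower stays closer to the leader. A transfer should therefore strengthen the distortion that depresses consumption. The work in \cite{wz25} studies how the level of crowding-out varies with the market parameters. The work in \cite{wz26} designs a regulation of herding, in a model without consumption where compensation enters the objective additively. All three optimize over deterministic decisions. Outside the herding literature, the marginal propensity to consume has been studied under income risk \cite{carroll} and under a preference for wealth, which can make it vanish for the very rich \cite{matoda}. We know of no earlier bound on its reduction by herding.

Stochastic control supplies the tools. In the Merton problem \cite{merton69,merton71}, the risk tolerance of the value function solves Black's nonlinear diffusion equation, for which comparison theorems are proved in \cite{xia,kz}. We borrow the idea of comparing risk tolerances from those works. We also use a dual control problem of the type introduced in \cite{ck}, and a small-noise limit in the spirit of \cite{fs}. The main new ingredient is an explicit supersolution of the equation that replaces Black's equation under herding.

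In this work, we define the \textit{marginal crowding-out rate} as the fraction of the marginal propensity to consume that herding removes. Under an upper bound on the interest rate, condition \eqref{equ:A} below, we find its exact supremum (Theorems \ref{the:bound} and \ref{the:sharp}). The supremum is below one exactly when both of the leader's risk aversions are less than twice the follower's. This threshold is absent with deterministic decisions, where the supremum is one as soon as the risk aversions for the terminal fund differ. Without condition \eqref{equ:A}, we determine the crowding-out consumption to leading order for large Sharpe ratios (Theorem \ref{the:limit}). When both of the leader's risk aversions exceed the threshold, we exhibit a large transfer that is asymptotically neither consumed nor left in the terminal fund (Theorem \ref{the:total}).

Section \ref{sec:problem} states the problem, and Section \ref{sec:solution} solves for the two households' decisions. Section \ref{sec:analysis} proves the results on transfers. Section \ref{sec:example} works out a closed-form example, and Section \ref{sec:conclusion} concludes.

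\section{Problem Definition}
\label{sec:problem}
We take the market and the preferences from \cite{wz25}. Household $\mathsf{H}_2$ leads and household $\mathsf{H}_1$ follows. If $\mathsf{H}_i$ holds the amount $I_i$ in the risky asset and consumes at the rate $C_i$, its fund satisfies
\begin{equation}
\dif X_i=(rX_i+vI_i-C_i)\dif t+\sigma I_i\dif B,\qquad X_i(0)=x_i\in\mathbb{R},
\label{equ:fund}
\end{equation}
on $[0,T]$, where $B$ is a standard Brownian motion. Table \ref{tab:notation} lists the notation. All parameters other than $x_i$ are positive.

A pair $(I_i,C_i)$ is \textit{admissible} if it is progressively measurable and $\E\int_0^T(I_i^2+C_i^2)\dif t<\infty$. Thus both households may respond to realized returns, whereas the variational calculation in \cite{wz25} treats the decisions as deterministic functions of time. As in that calculation, no sign constraint is enforced on consumption or on the fund.

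\begin{table}[t]
\centering
\caption{Notations}
\label{tab:notation}
\begin{tabular}{c|l}
\toprule
\textbf{Notation}&\multicolumn{1}{c}{\textbf{Meaning}}\\
\midrule
$r,\ v,\ \sigma$&Interest rate, excess return rate, volatility\\
$\lambda=v/\sigma,\ \mu=\lambda^2/2$&Sharpe ratio and half of its square\\
$\rho$&Decay coefficient\\
$\theta,\ \vartheta=\theta/\sigma^2$&Herd coefficient and its rescaled value\\
$\alpha_i,\ \beta_i$&Risk aversions for terminal fund and for consumption\\
$\gamma_i$&Consumption weight coefficient\\
$R_i,\ R$&Risk tolerances without and with herding\\
$\mathscr{C},\ m$&Crowding-out consumption, marginal crowding-out rate\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Leading Household's Problem}
Define
\begin{equation}
\bar J_i(I_i,C_i)=\E\left[-\frac{1}{\alpha_i}\e^{-\alpha_iX_i(T)}-\frac{\gamma_i}{\beta_i}\int_0^T\e^{-\rho rt-\beta_iC_i(t)}\dif t\right]\in[-\infty,0).
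\end{equation}
The maximizer $(\bar I_i,\bar C_i)$ is called the \textit{rational decision} of $\mathsf{H}_i$. The leader uses its rational decision.

\subsection{The Following Household's Problem}
The follower's \textit{optimal decision} $(I_1^*,C_1^*)$, with fund $X_1^*$, maximizes
\begin{equation}
J(I_1,C_1)=\bar J_1(I_1,C_1)-\frac{\theta}{2}\,\E\int_0^T\e^{\rho r(T-t)}[I_1(t)-\bar I_2(t)]^2\dif t.
\label{equ:J}
\end{equation}
We show below that these maximizers are unique and have continuous versions, which we always use. The \textit{crowding-out consumption} and the \textit{marginal crowding-out rate} are
\begin{equation}
\mathscr{C}:=\bar C_1(0)-C_1^*(0),\qquad
m:=1-\frac{\partial C_1^*(0)/\partial x_1}{\partial\bar C_1(0)/\partial x_1}.
\end{equation}
When $m=0$, a small transfer raises current consumption as much as it would without herding. When $m$ is close to one, almost all of that response is lost. Our problem is to determine how large $m$ can be.

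\section{The Solutions of the Two Households' Problems}
\label{sec:solution}
Put
\begin{equation}
a(t)=\e^{r(T-t)},\qquad w(t)=a(t)^{2-\rho},\qquad R_i(t)=\frac{1}{\alpha_i}+\frac{a(t)-1}{r\beta_i},
\end{equation}
so that $R_i'=-a/\beta_i$. In the variables $Y=aX$ and $\pi=a\sigma^2I/v$, equation \eqref{equ:fund} becomes
\begin{equation}
\dif Y=(2\mu\pi-aC)\dif t+\lambda\pi\dif B.
\label{equ:Y}
\end{equation}
Both problems are verified with the following identity.

\begin{lemma}\label{lem:martingale}
Let $\kappa$ be bounded and progressively measurable. Let $\dif\xi=-\mu\kappa^2\dif t-\lambda\kappa\dif B$ with a constant initial value, and put $Z=\vartheta\e^{\xi}$. If $\delta$ denotes the difference between two admissible decisions with the same initial fund, then
\[
Z(t)\delta Y(t)+\int_0^tZ\,[a\,\delta C-2\mu(1-\kappa)\delta\pi]\dif s
\]
is a martingale starting at zero.
\end{lemma}

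\begin{proof}
We have $\dif Z=-\lambda\kappa Z\dif B$. By \eqref{equ:Y} and It\^o's formula, the process equals $\int_0^t\lambda Z(\delta\pi-\kappa\,\delta Y)\dif B$. Both $\sup Z$ and $\sup|\delta Y|$ are square integrable. The Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities then show that this integral is a martingale.
\end{proof}

\subsection{The Rational Decisions}
For $\xi\in\mathbb{R}$, define
\begin{align}
c_i(t,\xi)&=\frac{1}{\beta_i}\left[\ln\frac{\gamma_i}{\vartheta}-\rho rt-r(T-t)-\xi\right],\label{equ:c}\\
\bar y_i(t,\xi)&=-\frac{\xi+\ln\vartheta}{\alpha_i}+\int_t^T[a(s)c_i(s,\xi)-\mu R_i(s)]\dif s.\label{equ:ybar}
\end{align}
Note that $\partial_\xi\bar y_i=-R_i$. The next theorem is Merton's solution \cite{merton69,merton71} in this notation. In it, $\vartheta$ only fixes the origin of $\xi$ and does not affect the decisions.

\begin{theorem}\label{the:rational}
Let $\bar\xi_i(t)=\bar\xi_i(0)-\mu t-\lambda B(t)$, where $\bar y_i(0,\bar\xi_i(0))=\e^{rT}x_i$. The unique rational decision of $\mathsf{H}_i$ is
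\begin{equation}
\bar I_i(t)=\frac{vR_i(t)}{\sigma^2a(t)},\qquad \bar C_i(t)=c_i(t,\bar\xi_i(t)).
\end{equation}
\end{theorem}

\begin{proof}
The process $\bar y_i(t,\bar\xi_i(t))$ solves \eqref{equ:Y} with $\pi=R_i$ and $C=\bar C_i$. With $Z=\vartheta\e^{\bar\xi_i}$, the marginal utilities are
\begin{equation}
\e^{-\alpha_iX_i(T)}=Z(T),\qquad \gamma_i\e^{-\rho rt-\beta_iC_i(t)}=a(t)Z(t).
\label{equ:foc}
\end{equation}
By concavity, another admissible decision gains at most $\E[Z(T)\delta Y(T)+\int_0^TaZ\,\delta C\dif t]$. This is zero by Lemma \ref{lem:martingale} with $\kappa=1$. By strict concavity, another maximizer has $\delta C=0$ and $\delta Y(T)=0$. The martingale $Z\delta Y$ then vanishes, so $\delta\pi=0$.
\end{proof}

\subsection{The Following Household's Optimal Decisions}
For $p>0$ and $\epsilon\geqslant0$, let
\begin{equation}
H(t,p,\epsilon)=\min_{k\in\mathbb{R}}\left\{pk^2+2R_2(t)(1-k)+\epsilon(1-k)^2\right\}=p-\frac{(p-R_2(t))^2}{p+\epsilon}.
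\label{equ:H}
\end{equation}
The minimizer is $k=(R_2+\epsilon)/(p+\epsilon)$, and at this value $H_p=k^2$ and $H_\epsilon=(1-k)^2$. From now on, $\epsilon$ stands for $\epsilon(t,\xi)=w(t)\e^\xi$. The follower's risk tolerance $R(t,\xi)$ will solve
\begin{equation}
R_t+\mu(\partial_\xi^2+\partial_\xi)\big[H(t,R,\epsilon)\big]=R_1',\qquad R(T,\cdot)=1/\alpha_1.
\label{equ:pde}
\end{equation}
Let $\mathcal{K}$ be the class of functions in $C^{1,2}([0,T]\times\mathbb{R})$ that have a positive infimum and are bounded together with their derivatives $\partial_t,\partial_\xi,\partial_\xi^2$. A \textit{supersolution} satisfies \eqref{equ:pde} with $\leqslant$ in the equation and $\geqslant$ at $T$. A \textit{subsolution} satisfies the reverse inequalities.

\begin{lemma}\label{lem:pde}
Equation \eqref{equ:pde} has a unique solution $R\in\mathcal{K}$. It satisfies $R\geqslant R_1$, and it lies below every supersolution in $\mathcal{K}$.
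\end{lemma}

\begin{proof}
The chain rule gives
\begin{equation}
(\partial_\xi^2+\partial_\xi)[H(t,R,\epsilon)]=H_pR_{\xi\xi}+H_{pp}R_\xi^2+(H_p+2\epsilon H_{p\epsilon})R_\xi+b,
\label{equ:expanded}
\end{equation}
where the coefficients are evaluated at $p=R$, and
\begin{equation}
0\leqslant b=\frac{2\epsilon p(p-R_2)^2}{(p+\epsilon)^3}\leqslant\frac{(p-R_2)^2}{p}\leqslant p+\frac{R_2^2}{p}.
\label{equ:b}
\end{equation}
For $p$ in a compact subset of $(0,\infty)$, the four coefficients are bounded together with all their derivatives in $(t,\xi,p)$, and $H_p\geqslant\min\{1,R_2/p\}^2$. The difference of a subsolution and a supersolution in $\mathcal{K}$ therefore satisfies a linear parabolic inequality with bounded coefficients. The maximum principle for bounded functions on a strip gives comparison, and hence uniqueness.

By \eqref{equ:b}, $R_1$ is a subsolution. Also by \eqref{equ:b}, the solution $M(t)\geqslant1/\alpha_1$ of
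\[
-M'=\mu(M+\alpha_1R_2^2)-R_1',\qquad M(T)=1/\alpha_1,
\]
is a supersolution. In the four coefficients of \eqref{equ:expanded}, replace $p$ by a smooth positive function of $p$ that equals $p$ on $[1/\alpha_1,M(0)]$ and has a compactly supported derivative.

We now use the following case of \cite[Chapter V, Theorem 8.1]{lsu}. Suppose that $A,B_0,B_1,B_2$ are smooth functions of $(\tau,\xi,u)$, bounded with all their derivatives, and that $\inf A>0$. Then $u_\tau=Au_{\xi\xi}+B_2u_\xi^2+B_1u_\xi+B_0$ with constant initial data has a $C^{1,2}$ solution on $[0,T]\times\mathbb{R}$ with $u,u_\tau,u_\xi,u_{\xi\xi}$ bounded.

Taking $\tau=T-t$ solves the modified equation. The same comparison argument places its solution between $R_1$ and $M$, where the modification has no effect.
\end{proof}

Define $h(t,\xi)=H(t,R(t,\xi),\epsilon)$ and
\begin{equation}
\kappa=\frac{R_2+\epsilon}{R+\epsilon},\qquad
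\Lambda(t,\xi)=\mu\int_t^T[R_1(s)-h(s,\xi)]\dif s,\qquad
G=\Lambda+\Lambda_\xi,\qquad y=\bar y_1+G.
\label{equ:definitions}
\end{equation}
Integrating \eqref{equ:pde} in time yields
\begin{equation}
G_\xi=\Lambda_{\xi\xi}+\Lambda_\xi=R_1-R\leqslant0,\qquad y_\xi=-R.
\label{equ:Gxi}
\end{equation}
In particular, $y(t,\cdot)$ is a decreasing bijection of $\mathbb{R}$. The functions $R,\kappa,\Lambda,G$ do not depend on $\theta,\gamma_i,x_i$, and they depend on $v,\sigma$ only through $\mu$.

\begin{theorem}\label{the:optimal}
Let $y(0,\xi_0)=\e^{rT}x_1$, and let
\begin{equation}
\dif\xi(t)=-\mu\kappa^2(t,\xi(t))\dif t-\lambda\kappa(t,\xi(t))\dif B(t),\qquad\xi(0)=\xi_0.
\label{equ:state}
\end{equation}
The unique optimal decision of $\mathsf{H}_1$ is
\begin{equation}
I_1^*(t)=\frac{v\,(\kappa R)(t,\xi(t))}{\sigma^2a(t)},\qquad C_1^*(t)=c_1(t,\xi(t)),
\end{equation}
and its fund satisfies $a(t)X_1^*(t)=y(t,\xi(t))$.
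\end{theorem}

\begin{proof}
The function $\kappa$ is bounded and Lipschitz in $\xi$. Hence \eqref{equ:state} has a unique strong solution, and the proposed decision is admissible. By the definition of $\kappa$,
\begin{equation}
\pi:=\kappa R=R_2+\epsilon(1-\kappa).
\label{equ:pi}
\end{equation}
Since $h_\xi=\kappa^2R_\xi+\epsilon(1-\kappa)^2$, equations \eqref{equ:H} and \eqref{equ:pi} give $h+h_\xi=\kappa^2(R_\xi-R)+2\pi$. Moreover, $y_t=\mu(h+h_\xi)-ac_1$. By \eqref{equ:Gxi} and It\^o's formula,
\[
\dif y(t,\xi(t))=[y_t+\mu\kappa^2(R-R_\xi)]\dif t+\lambda\pi\dif B=(2\mu\pi-aC_1^*)\dif t+\lambda\pi\dif B.
\]
This identifies the fund. As $G(T,\cdot)=0$, the relations \eqref{equ:foc} hold with $i=1$ and $Z=\vartheta\e^{\xi}$.

The running penalty in \eqref{equ:J} equals $\vartheta\mu(\pi-R_2)^2/w$. By \eqref{equ:pi}, its derivative in $\pi$ at the proposed decision is $2\mu Z(1-\kappa)$. Concavity now bounds the gain from any other admissible decision by
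\[
\E\left[Z(T)\delta Y(T)+\int_0^TZ\,[a\,\delta C-2\mu(1-\kappa)\delta\pi]\dif t\right],
\]
which is zero by Lemma \ref{lem:martingale}. The bound is strict unless $\delta C=\delta\pi=0$ almost everywhere.
\end{proof}

\subsection{Analysis of the Gap between the Rational and Optimal Decisions}
The function $G=y-\bar y_1$ is the additional fund, valued at time $T$, that the follower needs in order to consume as much as it would without herding. Define the \textit{herding index}
\begin{equation}
n:=-\bar\xi_1(0)=\beta_1\bar C_1(0)+rT+\ln(\vartheta/\gamma_1).
\label{equ:n}
\end{equation}
It is affine in $x_1$ with slope $\e^{rT}/R_1(0)$, and affine in $\ln\theta$ with slope one. Theorems \ref{the:rational} and \ref{the:optimal} give
\begin{equation}
\beta_1\mathscr{C}=n+\xi_0=\frac{G(0,\xi_0)}{R_1(0)},\qquad m=1-\frac{R_1(0)}{R(0,\xi_0)}\in[0,1).
\label{equ:master}
\end{equation}

Below, $K$ denotes positive constants that depend only on $r,\rho,T,\alpha_i,\beta_i$ and may change from line to line. Put
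\begin{equation}
g(t,k)=R_1-2R_2+2R_2k-R_1k^2=2(R_1-R_2)(1-k)-R_1(1-k)^2.
\label{equ:g}
\end{equation}

\begin{lemma}\label{lem:dual}
For a bounded progressively measurable process $k$, let $\dif\zeta=\mu k^2\dif s+\lambda k\dif B$ with $\zeta(t)=\xi$. Then
\begin{equation}
\Lambda(t,\xi)=\max_k\ \mu\,\E\int_t^T\left[g(s,k)-\epsilon(s,\zeta)(1-k)^2\right]\dif s,
\label{equ:dual}
\end{equation}
and the feedback $k=\kappa(s,\zeta(s))$ attains the maximum. Moreover, for all $z\geqslant0$,
\begin{equation}
0\leqslant G\leqslant\Lambda\leqslant K\mu\min\{1,\e^{-\xi}\},\qquad G(t,\xi)\geqslant\Lambda(t,\xi+z)-K\mu\e^{-z}.
\label{equ:sandwich}
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{equ:H}, \eqref{equ:definitions} and \eqref{equ:Gxi},
\[
-\Lambda_t=\mu\max_k\left\{k^2(\Lambda_{\xi\xi}+\Lambda_\xi)+g(t,k)-\epsilon(1-k)^2\right\},\qquad\Lambda(T,\cdot)=0,
\]
with maximizer $\kappa$. The derivatives of $\Lambda$ in this equation are bounded, so It\^o's formula gives \eqref{equ:dual}.

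The choice $k=1$ shows that $\Lambda\geqslant0$. By \eqref{equ:g}, the integrand in \eqref{equ:dual} is at most
\begin{equation}
(R_1-R_2)^2/(R_1+\epsilon).
\label{equ:reward}
\end{equation}
Since $\e^{-\zeta}$ is a martingale, the upper bound on $\Lambda$ follows.

Next, $(\e^\xi\Lambda)_\xi=\e^\xi G$, so $\Lambda(t,\xi)=\int_0^\infty\e^{-z}G(t,\xi-z)\dif z$. The function $G$ is bounded and nonincreasing in $\xi$. Hence $G\leqslant\Lambda$, and the two have the same limit as $\xi\to\infty$, which forces $G\geqslant0$. Finally, integration over $[\xi,\xi+z]$ gives $\e^{\xi+z}\Lambda(t,\xi+z)-\e^\xi\Lambda(t,\xi)\leqslant\e^{\xi+z}G(t,\xi)$. This proves the last inequality.
\end{proof}

\section{The Crowding-Out Effect of Investment Herding on Cash Transfers}
\label{sec:analysis}
We first bound $m$ from above. We then compute the limit for large Sharpe ratios and use it to show that the bound is exact.

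\subsection{The Upper Bound on the Marginal Crowding-Out Rate}
Define
\begin{equation}
q:=\min\left\{1,\ \max\left\{\Big(1-\frac{\alpha_2}{\alpha_1}\Big)^2,\Big(1-\frac{\beta_2}{\beta_1}\Big)^2\right\}\right\}.
\end{equation}
Thus $q<1$ if and only if $\alpha_2<2\alpha_1$ and $\beta_2<2\beta_1$. The upper bound uses the condition
\begin{equation}
(2-\rho)r\beta_2\leqslant2\alpha_2.
\tag{A}\label{equ:A}
\end{equation}
It holds for every $\rho$ when $r\leqslant\alpha_2/\beta_2$. In the experiments of \cite{wz25}, $r\leqslant0.025$ and $\alpha_2/\beta_2=1$.

\begin{theorem}\label{the:bound}
Under \eqref{equ:A}, we have $0\leqslant m\leqslant q$ for all $v,\sigma,\theta,T,\gamma_i,x_i$. Consequently, a transfer of any size raises $C_1^*(0)$ by at least $1-q$ times as much as it raises $\bar C_1(0)$.
\end{theorem}

\begin{proof}
By \eqref{equ:master}, we may assume that $q<1$. Set
\[
\hat\alpha=\alpha_2\Big(2-\frac{\alpha_2}{\alpha_1}\Big),\qquad
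\hat\beta=\beta_2\Big(2-\frac{\beta_2}{\beta_1}\Big),\qquad
P(t)=\frac{1}{\hat\alpha}+\frac{a(t)-1}{r\hat\beta}.
\]
We have $\hat\alpha\geqslant(1-q)\alpha_1$ and $\hat\beta\geqslant(1-q)\beta_1$, so $0<P\leqslant R_1/(1-q)$. Completing the square shows that, for every real $k$,
\begin{equation}
\frac{k^2}{\hat\alpha}+\frac{2(1-k)}{\alpha_2}\geqslant\frac{1}{\alpha_1},\qquad
\frac{k^2}{\hat\beta}+\frac{2(1-k)}{\beta_2}\geqslant\frac{1}{\beta_1}.
\label{equ:squares}
\end{equation}
We claim that
\begin{equation}
Q(t,\xi):=H\Big(t,P,\frac{R_2^2}{\epsilon}\Big)=P-\frac{(P-R_2)^2\epsilon}{P\epsilon+R_2^2}
\end{equation}
is a supersolution of \eqref{equ:pde}.

By \eqref{equ:H} and the first inequality in \eqref{equ:squares}, $Q(T,\cdot)\geqslant1/\alpha_1$. By \eqref{equ:A},
\[
-2R_2'-(2-\rho)rR_2=\frac{2}{\beta_2}-\frac{(2-\rho)r}{\alpha_2}+\frac{\rho(a-1)}{\beta_2}\geqslant0,
\]
which says that $\partial_t(R_2^2/\epsilon)\leqslant0$. Let $k$ be the minimizer in the definition of $Q$. The envelope theorem and the second inequality in \eqref{equ:squares} give
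\begin{equation}
-Q_t=a\left[\frac{k^2}{\hat\beta}+\frac{2(1-k)}{\beta_2}\right]-(1-k)^2\,\partial_t\Big(\frac{R_2^2}{\epsilon}\Big)\geqslant\frac{a}{\beta_1}=-R_1'.
\label{equ:Qt}
\end{equation}
In particular, $Q\geqslant R_1$. The explicit formula for $Q$ then shows that $Q\in\mathcal{K}$.

It remains to compute the diffusion term. We have
\[
Q-R_2=\frac{R_2(P-R_2)(\epsilon+R_2)}{P\epsilon+R_2^2},\qquad
Q+\epsilon=\frac{P(\epsilon+R_2)^2}{P\epsilon+R_2^2}.
\]
Therefore
\[
H(t,Q,\epsilon)=R_2+\frac{(Q-R_2)(\epsilon+R_2)}{Q+\epsilon}=2R_2-\frac{R_2^2}{P},
\]
which does not depend on $\xi$. The term multiplied by $\mu$ in \eqref{equ:pde} thus vanishes at $Q$, and \eqref{equ:Qt} proves the claim.

Lemma \ref{lem:pde} now gives $R\leqslant Q\leqslant P\leqslant R_1/(1-q)$, so $m\leqslant q$ by \eqref{equ:master}. Integrating in $x_1$ gives the statement about finite transfers.
\end{proof}

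The factor two has a simple meaning when $\alpha_2/\alpha_1=\beta_2/\beta_1$. An investor with risk tolerance $R$ who copies the leader earns the risk-adjusted return $\mu(2R_2-R_2^2/R)$, while the rational follower earns $\mu R_1$. The ceiling $P$ is the risk tolerance at which these returns are equal. Such a value exists exactly when $2R_2>R_1$.

\subsection{The Crowding-Out Consumption for Large Sharpe Ratios}
For $u\geqslant0$, consider the deterministic problem
\begin{equation}
\ell(u):=\sup\left\{\int_0^sg(t,k(t))\dif t:\ 0\leqslant s\leqslant T,\ \ k\in L^\infty[0,s],\ \int_0^sk^2\dif t\leqslant u\right\}.
\label{equ:ell}
\end{equation}
Then $\ell(0)=\max_s\int_0^s(R_1-2R_2)\dif t\geqslant0$. For $u'<u$, multiplying $k$ by $\sqrt{u'/u}$ shows that
\[
0\leqslant\ell(u)-\ell(u')\leqslant2\|R_2\|_{L^2}(\sqrt{u}-\sqrt{u'}).
\]
So $\ell$ is continuous and nondecreasing. For $u>0$, it has the two-parameter form
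\begin{equation}
\ell(u)=\sup_{0\leqslant s\leqslant T}\ \min_{p\geqslant0}\left\{pu+\int_0^sf(t,p)\dif t\right\},\qquad f(t,p):=R_1-2R_2+\frac{R_2^2}{R_1+p}.
\label{equ:ell-formula}
\end{equation}
Indeed, $g(t,k)\leqslant f(t,p)+pk^2$, with equality at $k=R_2/(R_1+p)$. For each $s$, the smallest $p\geqslant0$ that makes this $k$ feasible attains the resulting bound.

Define a function $U$ on $\mathbb{R}$ by
\begin{equation}
U(\bar n)=
\begin{cases}
\bar n,&\bar n<0,\\
0,&0\leqslant\bar n\leqslant\ell(0)/R_1(0),\\
\text{the root $u>0$ of }u+\ell(u)/R_1(0)=\bar n,&\bar n>\ell(0)/R_1(0).
\end{cases}
\end{equation}

\begin{theorem}\label{the:limit}
Fix any $r,\rho,T,\alpha_i,\beta_i$. Then
\begin{equation}
\lim_{\mu\to\infty}\frac{G(0,-\mu u)}{\mu}=
\begin{cases}0,&u<0,\\ \ell(u),&u>0.\end{cases}
\label{equ:G-limit}
\end{equation}
If the remaining parameters vary so that $\mu\to\infty$ and $n/\mu\to\bar n\in\mathbb{R}$, then
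\begin{equation}
\beta_1\mathscr{C}/\mu\longrightarrow\bar n-U(\bar n).
\label{equ:C-limit}
\end{equation}
\end{theorem}

\begin{proof}
The case $u<0$ follows from \eqref{equ:sandwich}. Let $u>0$. In \eqref{equ:dual} with $\zeta(0)=-\mu u$, we have
\begin{equation}
\frac{\zeta(t)}{\mu}=-u+\int_0^tk^2\dif s+N(t),\qquad\E\sup_tN^2(t)\leqslant\frac{8}{\mu}\,\E\int_0^Tk^2\dif s,
\label{equ:lln}
\end{equation}
where $N=(\lambda/\mu)\int k\dif B$ and the estimate is Doob's inequality.

For a lower bound on $\Lambda$, take $0\leqslant u'<u$ and a pair $(s,k)$ that is feasible for $\ell(u')$. Use the control $k$ until time $s$, or until $\zeta$ reaches $-\mu(u-u')/2$ if that happens first. Afterwards use the control $1$, which has zero reward. By \eqref{equ:lln}, the switch occurs at $s$ with probability tending to one. Before the switch, $\epsilon\leqslant K\e^{-\mu(u-u')/2}$. Hence $\liminf\Lambda(0,-\mu u)/\mu\geqslant\ell(u')$.

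For an upper bound, use the optimal feedback in \eqref{equ:dual}. It satisfies $0<\kappa\leqslant\max\{1,R_2/R_1\}$, uniformly in $\mu$. So, for $\delta>0$, the event $\{\sup|N|\leqslant\delta\}$ has probability tending to one. Let $s$ be the first time at which $\int_0^sk^2\dif t=u+2\delta$, or $T$ if there is no such time. On each path, the integral in \eqref{equ:dual} up to $s$ is at most $\ell(u+2\delta)$. On the event just described, $\zeta\geqslant\mu\delta$ after $s$, so \eqref{equ:reward} bounds the rest of the integral by $K\e^{-\mu\delta}$. Off that event, the whole integral is at most $K$. Hence $\limsup\Lambda(0,-\mu u)/\mu\leqslant\ell(u+2\delta)$.

By continuity of $\ell$, we obtain $\Lambda(0,-\mu u)/\mu\to\ell(u)$. Applying \eqref{equ:sandwich} with $z=\mu\delta$, and then letting $\delta\downarrow0$, gives \eqref{equ:G-limit}.

Finally, by \eqref{equ:master}, the number $u_\mu=-\xi_0/\mu$ solves $\Phi_\mu(u)=n/\mu$, where
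\[
\Phi_\mu(u)=u+\frac{G(0,-\mu u)}{\mu R_1(0)}
\]
is increasing. At every $u\neq0$, the limit of $\Phi_\mu(u)$ is less than $\bar n$ if $u<U(\bar n)$, and greater than $\bar n$ if $u>U(\bar n)$. Therefore $u_\mu\to U(\bar n)$. Since $\beta_1\mathscr{C}=n-\mu u_\mu$, this proves \eqref{equ:C-limit}.
\end{proof}

Because $C_1^*(0)=c_1(0,0)+\mu u_\mu/\beta_1$ and $n$ is affine in $x_1$, the function $U$ is the rescaled limit of the consumption function. It has a flat piece if and only if $\int_0^s(R_1-2R_2)\dif t>0$ for some $s\leqslant T$.

\subsection{The Sharpness of the Upper Bound}

\begin{theorem}\label{the:sharp}
For any fixed $r,\rho,T,\alpha_i,\beta_i$,
\begin{equation}
\liminf_{\mu\to\infty}\ \sup_{x_1}m\ \geqslant\ \min\left\{1,\Big(1-\frac{R_1(0)}{R_2(0)}\Big)^2\right\}.
\label{equ:lower}
\end{equation}
Under \eqref{equ:A}, for any fixed $\theta,\sigma,\gamma_i$, it follows that
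\begin{equation}
\sup_{x_1,\,v,\,T}m=q.
\label{equ:sharp}
\end{equation}
If in addition $\alpha_2/\alpha_1=\beta_2/\beta_1$, then \eqref{equ:sharp} also holds with $T$ fixed.
\end{theorem}

\begin{proof}
As $x_1$ ranges over $\mathbb{R}$, so does $\xi_0$. Suppose that the left side of \eqref{equ:lower} is less than some $m_1<1$, and put $p=R_1(0)m_1/(1-m_1)$. By \eqref{equ:Gxi} and \eqref{equ:master}, $G(0,\cdot)$ is $p$-Lipschitz along a sequence $\mu\to\infty$. Then \eqref{equ:G-limit} gives $\ell(u)\leqslant pu$ for all $u>0$.

In \eqref{equ:ell}, take a constant $k>0$ and $s=u/k^2$, and let $u\downarrow0$. This yields $g(0,k)\leqslant pk^2$. Choosing $k=R_2(0)/(R_1(0)+p)$, we obtain
\[
0\geqslant f(0,p)=\frac{[R_1(0)-R_2(0)]^2-m_1R_2(0)^2}{R_1(0)}.
\]
Thus $m_1\geqslant(1-R_1(0)/R_2(0))^2$, which proves \eqref{equ:lower}.

The ratio $R_1(0)/R_2(0)$ tends to $\alpha_2/\alpha_1$ as $T\downarrow0$ and to $\beta_2/\beta_1$ as $T\to\infty$. It is constant in $T$ when these two limits agree. The remaining statements follow from \eqref{equ:lower} and Theorem \ref{the:bound}.
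\end{proof}

Since $x_1$ and $\theta$ affect $m$ only through $n$, one may equally fix $x_1$ and vary $\theta$ in Theorem \ref{the:sharp}.

\subsection{The Complete Crowding-Out of a Transfer}
A small immediate response might mean only that the transfer is saved for later. The next theorem shows that, beyond the threshold, it can be lost altogether. Put $W(t)=\int_t^T(R_1-2R_2)\dif s$.

\begin{theorem}\label{the:total}
Suppose that $\alpha_2\geqslant2\alpha_1$ and $\beta_2\geqslant2\beta_1$, with at least one inequality strict, and that $\mu\geqslant\e$. Let $x_1$ be the initial fund for which $n=0$. Let $\delta$ denote the change caused by adding to $x_1$ the transfer
\begin{equation}
\Delta=\frac{v}{2}\int_0^T\e^{-rt}[\bar I_1(t)-2\bar I_2(t)]\dif t=\mu\e^{-rT}W(0)>0.
\end{equation}
Then $\delta\bar C_1(t)=\mu W(0)/(\beta_1R_1(0))$ for every $t$, whereas
\begin{equation}
\delta C_1^*(0)\leqslant K\ln\mu,\qquad
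\sup_{0\leqslant t\leqslant T}\E|\delta C_1^*(t)|+\E|\delta X_1^*(T)|\leqslant K\sqrt{\mu\ln\mu}.
\label{equ:total}
\end{equation}
\end{theorem}

\begin{proof}
The transfer raises $n$ from $0$ to $\mu W(0)/R_1(0)$, which gives the rational response. Write $L=\ln\mu$. We have $C_1^*(t)=c_1(t,0)-\xi(t)/\beta_1$ and $X_1^*(T)=-(\xi(T)+\ln\vartheta)/\alpha_1$. It therefore suffices to prove that
\begin{equation}
|\xi_0|\leqslant KL\quad\text{and}\quad\sup_t\E|\xi(t)|\leqslant K\sqrt{\mu L}\qquad\text{whenever }0\leqslant R_1(0)n\leqslant\mu W(0).
\label{equ:goal}
\end{equation}
The hypothesis gives $R\geqslant R_1\geqslant2R_2$, so $0<\kappa\leqslant1$. Define
\[
V(t,\xi)=y(t,\xi)-\bar y_1(t,0)-\mu W(t)=G(t,\xi)-R_1(t)\xi-\mu W(t).
\]
This function decreases in $\xi$, and $V(0,\xi_0)=R_1(0)n-\mu W(0)\leqslant0$.

First, we bound $V$ from below. The control $k=0$ in \eqref{equ:dual} gives $\Lambda(t,-L)\geqslant\mu W(t)-K$. By \eqref{equ:sandwich} with $z=L$, also $G(t,-2L)\geqslant\mu W(t)-K$. Hence
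\begin{equation}
R_1(t)|\xi|\leqslant V(t,\xi)+K\qquad\text{for }\xi\leqslant-2L.
\label{equ:V-lower}
\end{equation}
This shows that $\xi_0\geqslant-KL$. If $\xi_0\geqslant L$, then \eqref{equ:master}, \eqref{equ:sandwich} and $n\geqslant0$ give $R_1(0)\xi_0\leqslant G(0,\xi_0)\leqslant K$. So the first part of \eqref{equ:goal} holds.

Next, we bound $V$ from above. Start the optimal process $\zeta$ of Lemma \ref{lem:dual} from $-L$ at time $t$. Let $\tau$ be the first time it reaches $L$, or $T$ if it does not. Then $\Lambda(\tau,\zeta(\tau))\leqslant K$ by \eqref{equ:sandwich}, and
\[
\mu\,\E\int_t^\tau k^2\dif s=\E\zeta(\tau)+L\leqslant2L.
\]
Use It\^o's formula up to $\tau$, the inequalities $g\leqslant R_1-2R_2+2R_2k$ and $R_1\geqslant2R_2$, and the Cauchy--Schwarz inequality. We obtain
\[
G(t,-L)\leqslant\Lambda(t,-L)\leqslant\mu\,\E\int_t^\tau g(s,k)\dif s+K\leqslant\mu W(t)+K\sqrt{\mu L}.
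\]
Consequently, there is a number $\bar V=K\sqrt{\mu L}$ such that
\begin{equation}
V(t,\xi)\leqslant\bar V\qquad\text{for all $t$ and all }\xi\geqslant-L.
\label{equ:V-upper}
\end{equation}

Finally, we follow $V$ along the optimal state \eqref{equ:state}. By \eqref{equ:Y}, \eqref{equ:c} and \eqref{equ:ybar},
\[
\dif V(t,\xi(t))=\left[2\mu(\pi-R_2)+\frac{a\,\xi(t)}{\beta_1}\right]\dif t+\lambda\pi\dif B.
\]
When $V>\bar V$, \eqref{equ:V-upper} gives $\xi(t)<-L$, and then \eqref{equ:pi} gives $0\leqslant\pi-R_2\leqslant w/\mu$. On this set the drift is at most $K$, and the squared diffusion coefficient is at most $K\mu$.

The function $((V-\bar V)^+)^2$ has a Lipschitz derivative in $V$ and is zero at time zero. It\^o's formula and Gronwall's inequality bound its expectation by $K\mu$. Thus $\E V^+(t,\xi(t))\leqslant K\sqrt{\mu L}$, and \eqref{equ:V-lower} gives $\E\xi^-(t)\leqslant K\sqrt{\mu L}$. Since $\E\xi(t)\leqslant\xi_0$ by \eqref{equ:state}, we conclude that $\E|\xi(t)|\leqslant\xi_0+2\E\xi^-(t)\leqslant K\sqrt{\mu L}$.
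\end{proof}

The budget identity shows where the money goes. From \eqref{equ:fund},
\[
\E\left[\int_0^T\e^{-rt}C_1^*\dif t+\e^{-rT}X_1^*(T)\right]=x_1+v\,\E\int_0^T\e^{-rt}I_1^*\dif t.
\]
By \eqref{equ:total}, the transfer lowers the expected discounted excess return by $\Delta-O(\sqrt{\mu\ln\mu})$. The recipient gives up almost the entire transfer by investing more cautiously.

Theorem \ref{the:total} concerns a particular range of funds. For fixed $\theta,\sigma,\gamma_1$, the condition $n=0$ describes a household with debt of order $\mu$. For fixed $x_1,\sigma,\gamma_1$, it describes a herd coefficient that is exponentially small in $\mu$.

\subsection{The Influence of the Herd Coefficient and of the Class of Decisions}
\noindent\textbf{Herd Coefficient:}\quad Differentiating \eqref{equ:master} and using \eqref{equ:Gxi} gives $\partial(\beta_1\mathscr{C})/\partial n=m$. By \eqref{equ:n},
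\begin{equation}
\frac{\partial C_1^*(0)}{\partial\ln\theta}=-\frac{m}{\beta_1}.
\end{equation}
The same number therefore governs two policies. A transfer works in proportion to $1-m$, and a proportional reduction of the herd coefficient works in proportion to $m$. Under \eqref{equ:A}, halving $\theta$ raises initial consumption by at most $(q\ln2)/\beta_1$.

\medskip
\noindent\textbf{Deterministic Decisions:}\quad Suppose instead that both households use deterministic decisions. Let $\eta$ be the constant in \cite[Theorem 2]{wz25}, and put $\xi=\ln(\eta/\vartheta)$. In our notation, Theorems 2 and 3 of that work and the first-order condition in the proof of the former read
\[
C_1^*(0)=c_1(0,\xi),\qquad\beta_1\mathscr{C}=\mu F(\xi),\qquad
F(\xi)=\frac{(\alpha_1/\alpha_2-1)^2}{\alpha_1R_1(0)}\int_0^T\frac{\dif t}{(1+\alpha_1w(t)\e^\xi)^2}.
\]
Define $n$ by the last expression in \eqref{equ:n}, using the rational consumption of that model. Then $n$ is again affine and increasing in $x_1$, and $n=\mu F(\xi)-\xi$. So $\xi$ ranges over $\mathbb{R}$, and
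\[
m=\frac{\mu|F'(\xi)|}{1+\mu|F'(\xi)|}.
\]
Hence $\sup_{x_1,v}m=1$ whenever $\alpha_1\neq\alpha_2$. The guarantee in Theorem \ref{the:bound} thus depends on the households being able to revise their decisions.

\section{A Closed-Form Example}
\label{sec:example}
Let $\alpha_i=r\beta_i$, so that $R_i(t)=R_i(0)\e^{-rt}$ and the rational investments are constant. Condition \eqref{equ:A} then holds. Suppose that $\chi:=\alpha_1/\alpha_2>1/2$ and $\chi\neq1$, so that $q=(1-1/\chi)^2\in(0,1)$.

Given $s\in(0,T]$, choose $p$ with $p/(R_1(s)+p)=q$. Then $f(t,p)$ is positive for $t<s$ and negative for $t>s$. By \eqref{equ:ell-formula}, this $s$ and $k=R_2/(R_1+p)$ are optimal in \eqref{equ:ell} for $u=\int_0^sk^2\dif t$. With $\phi=[q+(1-q)\e^{rs}]^{-1}$, the substitution $z=\e^{-rt}$ gives
\[
u=\frac{\chi^2}{r}\big[-\ln\phi-q(1-\phi)\big],\qquad\frac{\ell(u)}{R_1(0)}=\frac{(\chi-1)^2}{r}(1-\phi).
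\]
The sum of these two quantities is $-(\chi^2/r)\ln\phi$. Theorem \ref{the:limit} therefore becomes
\begin{equation}
\frac{\beta_1\mathscr{C}}{\mu}\longrightarrow\frac{(\chi-1)^2}{r}\left(1-\e^{-r\bar n/\chi^2}\right)
\qquad\text{for }0\leqslant\bar n\leqslant\frac{\chi^2}{r}\ln\left[q+(1-q)\e^{rT}\right].
\label{equ:closed}
\end{equation}
The slope at $\bar n=0$ is $q$, in agreement with Theorem \ref{the:sharp}.

Now let $v\to\infty$ with all other parameters fixed, including $x_1$ and $\theta$. By \eqref{equ:ybar} and \eqref{equ:n}, both $n/\mu$ and $\beta_1\bar C_1(0)/\mu$ tend to $(1-\e^{-rT})/r$. This lies in the range of \eqref{equ:closed} for large $T$. Hence the share of initial consumption that is crowded out satisfies
\begin{equation}
\lim_{T\to\infty}\lim_{v\to\infty}\frac{\mathscr{C}}{\bar C_1(0)}=(\chi-1)^2\left(1-\e^{-1/\chi^2}\right)
\label{equ:share}
\end{equation}
for every $\theta>0$. The formula of \cite{wz25} for deterministic decisions and $\theta=\infty$ gives $(\chi-1)^2$ instead. Table \ref{tab:values} evaluates these expressions. The difference is large when the leader is much less risk averse than the follower.

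\begin{table}[ht]
\centering
\caption{Marginal and total crowding-out when $\alpha_i=r\beta_i$}
\label{tab:values}
\begin{tabular}{cccc}
\toprule
$\alpha_2/\alpha_1$&\textbf{Supremum of $m$}&\textbf{Share in \eqref{equ:share}}&\textbf{Share for $\theta=\infty$ in \cite{wz25}}\\
\midrule
$1/4$&$9/16$&$0.545$&$9$\\
$1/2$&$1/4$&$0.221$&$1$\\
$3/4$&$1/16$&$0.048$&$0.111$\\
$3/2$&$1/4$&$0.099$&$0.111$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:conclusion}
In this work, we determined how much of the immediate consumption response to a cash transfer can be removed by investment herding, in the Wang--Zhao model with adapted decisions. Under \eqref{equ:A}, the supremum of the lost fraction is $q$, which depends only on the two ratios of risk aversions. It is below one exactly when both ratios are below two. When both exceed two, a transfer proportional to the squared Sharpe ratio can be almost entirely absorbed by forgone investment returns as that ratio grows. If \eqref{equ:A} fails, the supremum is still at least $q$ by \eqref{equ:lower}, but we have not determined its value. The effect of a nonnegativity constraint on consumption also remains open.

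\end{document}
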